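\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dir}{\mathcal{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\newcommand{\light}{\mathrm{light}}
\newcommand{\heavy}{\mathrm{heavy}}
\newcommand{\imb}{\mathrm{imb}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\mathrm{loss}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}:}

\begin{document}

\title{Every Node May Propose:\\ Local Glauber Dynamics Without Marking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

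\begin{abstract}
The \emph{local Glauber dynamics} samples a proper coloring in parallel. In each round, every node marks itself with probability $\gamma$, the marked nodes propose random colors, and the proposals that are involved in no conflict are accepted. Marking was introduced to lower the number of colors needed for fast mixing from $(2+\sqrt2)\Delta$ to $2\Delta$, where $\Delta$ is the maximum degree. We ask how the speed of the chain really depends on $\gamma$, and find that marking is unnecessary.
\medskip

For every $\alpha>1$ and all large $\Delta$, the chain with $\alpha\Delta$ colors mixes on $n$-node graphs in $O(\gamma^{-1}\log n)$ rounds, for every $0<\gamma\le1$. For $\gamma=1$, this lowers the threshold for the \emph{LocalMetropolis} chain of Feng, Sun, and Yin from $2+\sqrt2$ to $1$. We also show that on every graph with $q\ge\max\{3,\Delta\}$ colors, whether it mixes fast or not, one round is spectrally equivalent, up to absolute constants, to $\gamma n$ sequential steps. On regular graphs, the best marking probability is $\Theta(\min\{1,q/\Delta\})$.
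\end{abstract}

\section{Introduction}

Neighboring nodes that act at the same time get in each other's way, and the usual remedy in distributed computing is to let only a small random fraction of them act. We study whether this remedy is needed for sampling a uniform proper $q$-coloring of an $n$-node graph with maximum degree $\Delta$.

\paragraph{Local Sampling}
The sequential Glauber dynamics recolors one node per step. Feng, Sun, and Yin \cite{FSY17} proposed a fully parallel version, \emph{LocalMetropolis}. Every node proposes a random color, and adopts it if neither its old nor its new color is held or proposed by a neighbor. This rule takes one round, has no parameter, remembers nothing but the current coloring, and preserves the uniform distribution exactly. They proved that it mixes in $O(\log n)$ rounds for $q\ge\alpha\Delta$ with $\alpha>2+\sqrt2$ and $\Delta\ge9$, and suggested that this constant is significant for the chain itself.

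\paragraph{Marking}
Fischer and Ghaffari \cite{FG18}, and independently Feng, Hayes, and Yin \cite{FHY18}, reached every $\alpha>2$ by letting each node take part in a round only with probability $\gamma$. This is the \emph{local Glauber dynamics}, also called the lazy local Metropolis chain. In both analyses, $\gamma$ tends to $0$ as $\alpha$ approaches $2$, and \cite{FHY18} describes the marking as essential for mixing.

\paragraph{The Question}
These results suggest a trade-off in which more parallelism has to be paid for with more colors. However, they choose $\gamma$ to make a coupling contract, and say little about its effect on the chain. \emph{How does the speed of the local Glauber dynamics depend on the marking probability, and when does marking help?}

\subsection{Our Results, and Related Work}

Our first result is that there is no such trade-off.

\begin{theorem}\label{thm:mix}
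For every $\alpha>1$ there is a $\Delta_0$ such that the following holds. On every $n$-node graph with maximum degree $\Delta\ge\Delta_0$, for $\alpha\Delta\le q\le 2^n$ and every $0<\gamma\le1$, the local Glauber dynamics comes within total variation distance $\eps$ of the uniform proper $q$-coloring in
\[
O\Big(\frac1\gamma\log\frac n\eps\Big)
\]
rounds, from any initial assignment of colors. The hidden constant depends only on $\alpha$. For $\alpha>2$, one can take $\Delta_0=2$.
\end{theorem}

To our knowledge, the best previous thresholds for this chain were $2+\sqrt2$ without marking, $2$ with marking, and about $1.763$ with marking on graphs of large degree and girth at least $9$ \cite{FHY18}. Carlson, Frishberg, and Vigoda \cite{CFV23} reached $11/6$ with a different distributed chain, which flips two-colored clusters. The threshold $1$ cannot be lowered, since the chain is frozen on a clique with $\Delta+1$ colors.

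Theorem~\ref{thm:mix} uses the recent spectral gap bound of Boban et al.\ \cite{BCF26} for the \emph{sequential} dynamics. Our contribution is the transfer, Theorem~\ref{thm:entropy}: an optimal sequential spectral gap under all boundary conditions implies that each parallel round removes an $\Omega(\gamma)$ fraction of the relative entropy.

Our second result makes no assumption about mixing. Let $P$ be the transition matrix of the local Glauber dynamics on proper colorings. Let $P_{\rm seq}$ be that of the sequential chain in which a random node proposes a random color and takes it if no neighbor holds it. Put $L=n(I-P_{\rm seq})$, and let $0=\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. We write $A\preceq B$ if $B-A$ is positive semidefinite.

\begin{theorem}\label{thm:spec}
Consider any $q$-colorable graph with $q\ge3$, and any $0<\gamma\le1$. Put $\beta=\gamma\Delta/q$, $z=(1-2\gamma/q)^\Delta$, and $R=\gamma L(I+\gamma L)^{-1}$. Then
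\[
\frac{z}{64(1+\beta)}\,R\ \preceq\ \frac{I-P^2}{2}\ \preceq\ I-P\ \preceq\ 3R .
\]
Moreover, $I-P\preceq\gamma L$, and $I-P\preceq\gamma zL$ if the graph is regular.
\end{theorem}

The matrix $R$ is within a factor $2$ of $I-e^{-\gamma L}$, and $e^{-\gamma L}$ performs a Poisson number of sequential steps with mean $\gamma n$. For bounded $\beta$, one parallel round is thus spectrally equivalent to $\gamma n$ sequential steps. Let $\gap(P)$ denote the absolute spectral gap of $P$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:spec}, the following hold.
\begin{enumerate}
\item[(i)] If $q\ge\Delta$, then $\gap(P)=\Theta(\gamma\lambda_2)$, and the $k$-th smallest eigenvalue of $I-P$ is $\Theta(\min\{1,\gamma\lambda_k\})$ for every $k$, with absolute constants.
\item[(ii)] On a regular graph, $\frac{\gamma z\lambda_2}{128(1+\beta)}\le\gap(P)\le\gamma z\lambda_2$. Hence $\gamma=\min\{1,q/\Delta\}$ maximizes the gap up to an absolute constant factor.
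\item[(iii)] If $q\ge\Delta+2\ge4$, then LocalMetropolis has $\gap(P)\ge\Delta^{-O(1)}$, independently of $n$.
\end{enumerate}
\end{corollary}

So marking can improve the gap by more than a constant factor only if there are far fewer than $\Delta$ colors. Part (iii) uses Mizgerd's bound \cite{Miz26} for the sequential dynamics.

\begin{remark}
We have not optimized the constants, and the one in Theorem~\ref{thm:mix} is very large. For $\alpha\le2$, the requirement that $\Delta$ be large comes from the sequential input. Our transfer needs only $q\ge\Delta+2\ge4$ in its place.
\end{remark}

\subsection{Our Technique, and Related Approaches}

One way to inherit sequential bounds is to simulate a sequential trajectory in parallel \cite{FHY21,LY22}. Together with \cite{BCF26}, this also leads to fast distributed samplers for $\alpha>1$. These algorithms fix a schedule of updates and resolve the dependencies along it, so they do not tell us how the memoryless chain behaves.

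Closer to our results, Lee \cite{Lee23} showed that resampling $k$ random nodes from their exact joint conditional distribution contracts variance and entropy $\Omega(k)$ times faster than resampling one. For $k=\Omega(n)$, such a step is itself a global sampling problem. We show that a one-round conflict check achieves the same speed-up.

The difficulty is that rejections are correlated. A single proposal of red blocks all red neighbors of the proposing node, and there can be $\Delta$ of them. The known couplings deal with conflicts by making them rare. We instead measure how much information about the old coloring one round destroys.

\paragraph{Variance}
For a function $h$ of the coloring, we build from one round an unbiased estimator of $Lh$ at the old coloring that has mean zero given the new coloring. Theorem~\ref{thm:spec} then reduces to a bound on its second moment. This duality is the one behind the extended Bochner method of \cite{BCF26}. The correlated rejections are handled by a Bochner-type expansion \cite{BCDP06}, in which pairs of recolorings are split as in \cite{Haq26,Yan26}.

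\paragraph{Entropy}
A constant spectral gap gives only $O(n\log q)$ rounds, so Theorem~\ref{thm:mix} needs relative entropy. We reveal the old coloring in random order. As in \cite{CLV21,AJK22,CE22}, a constant share of the relative entropy lies with the last $\theta$ fraction of the nodes, for any constant $\theta>0$. We show that one round destroys an $\Omega(\gamma)$ fraction of this share, up to an error that comes from not knowing which colors are available. The error carries an additional factor $\theta$ and can be absorbed. The small parameter thus moves from the algorithm into the analysis.

\subsection{Notation and Preliminaries}

\paragraph{Colorings}
Let $G=(V,E)$ be the graph, $\Omega$ its set of proper $q$-colorings, and $\mu$ the uniform distribution on $\Omega$. Inner products and norms of functions on $\Omega$ are those of $L^2(\mu)$, and $\nu(g)$ is the mean of $g$ under $\nu$. The set of colors \emph{available} at $v$ is $A_v(x)=[q]\setminus\{x_u:u\in N(v)\}$, and $x^{v\to b}$ is $x$ with $v$ recolored to $b$.

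\paragraph{Pinnings}
A \emph{pinning} $\sigma$ is a proper coloring of a subset of $V$. The other nodes are \emph{free}. A color is \emph{permitted} at $v$ if no pinned neighbor of $v$ has it. We write $\nu^\sigma$ for $\nu$ conditioned on agreeing with $\sigma$, and $\nu^\sigma_v$ for its marginal at $v$. The pinning $\sigma+(v,a)$ in addition gives $v$ the color $a$.

\paragraph{Relative Entropy}
For $\KL(\nu\|\pi)=\sum_x\nu(x)\log\frac{\nu(x)}{\pi(x)}$, we use the chain rule, data processing, Pinsker's inequality, the bound $\KL(\nu\|\pi)\ge\sum_x(\sqrt{\nu(x)}-\sqrt{\pi(x)})^2$, and the variational inequality
\begin{equation}\label{eq:DV}
\KL(\nu\|\pi)\ \ge\ \nu(g)-\log\pi(e^g)\ \ge\ \nu(g)-\pi(e^g-1).
\end{equation}

\paragraph{Sequential Bounds}
A distribution $\pi$ on colorings has \emph{Poincar\'e constant} at most $K$ if $\Var_\pi g\le K\sum_v\E_\pi\Var_\pi(g\mid X_{V\setminus\{v\}})$ for all $g$. We use two recent results.

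\begin{theorem}[{\cite[Theorem 3.1]{BCF26}}]\label{thm:BCF}
For every $r\ge1$ there are $s_0$ and $K$ with the following property. If every node $v$ has a list of at least $\deg(v)+s$ colors from $[q]$, where $s\ge\max\{s_0,q/r\}$, then the uniform distribution on proper list colorings has Poincar\'e constant at most $K$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.2]{Miz26}}]\label{thm:Miz}
There is an absolute constant $C$ such that $\mu$ has Poincar\'e constant at most $C\Delta^C$ whenever $\Delta\ge1$ and $q\ge\Delta+2$.
\end{theorem}

\section{Spectrum of the Local Glauber Dynamics}\label{sec:spec}

\paragraph{Local Glauber Dynamics}
One round takes $X\in[q]^V$ to $X'$ as follows. Each node $v$ independently draws a proposal $c_v$, which is uniform in $[q]$ with probability $\gamma$ (then $v$ is \emph{marked}) and is $\bot$ otherwise. Let
\[
\Lambda_v=\Lambda_v(X,c)=A_v(X)\setminus\{c_u:u\in N(v)\}.
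\]
This set depends on neither $X_v$ nor $c_v$. Node $v$ \emph{accepts} if $c_v\in\Lambda_v$ and no neighbor proposes $X_v$. In that case $X'_v=c_v$, and otherwise $X'_v=X_v$.\footnote{This is the convention of \cite{FHY18}. In \cite{FG18}, unmarked nodes are treated as proposing their own color, which gives the same chain on proper colorings.} For proper $X$, node $v$ accepts exactly if $\{X_v,c_v\}\subseteq\Lambda_v$. Equivalently, $v$ is marked and $\{X_v,c_v\}$ is disjoint from $\{X_u,c_u\}$ for all $u\in N(v)$.

\paragraph{Stationary Distribution}
In this section, $X\sim\mu$. Let $T_v$ be the map on pairs $(X,c)$ that exchanges $X_v$ and $c_v$ if $v$ accepts, and does nothing otherwise. It keeps the coloring proper, and it changes neither the set of marked nodes nor the set of accepting nodes. So the $T_v$ are commuting, measure-preserving involutions. Their product $T$ turns $X$ into $X'$. Hence $(X,X')$ has the same distribution as $(X',X)$, so $\mu$ is stationary and $P$ is self-adjoint.

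\paragraph{Upper Bounds}
For $h:\Omega\to\mathbb R$ and $b\in A_v(x)$, put $d_{v,b}(x)=h(x)-h(x^{v\to b})$ and $D_v=\frac1q\sum_{b\in A_v}d_{v,b}^2$. Then
\[
Lh=\frac1q\sum_v\sum_{b\in A_v}d_{v,b}\qquad\text{and}\qquad\Dir(h):=\langle h,Lh\rangle=\frac12\sum_v\E D_v .
\]
Let $z_v=(1-2\gamma/q)^{\deg(v)}$, so that $z\le z_v\le1$. For every $b\in A_v(X)\setminus\{X_v\}$,
\begin{equation}\label{eq:zv}
\Pr[X_v,b\in\Lambda_v\mid X]=z_v .
\end{equation}
View the $T_v$ as operators on functions of $(X,c)$. They are simultaneously diagonalizable with eigenvalues $\pm1$, so $I-T\preceq\sum_v(I-T_v)$. Therefore
\[
\langle h,(I-P)h\rangle\le\frac12\sum_v\E(h-h\circ T_v)^2=\frac12\sum_v\gamma z_v\,\E D_v .
\]
This proves the last sentence of Theorem~\ref{thm:spec}. Now, given $g$, let $h=(I+\gamma L)^{-1}g$. Then $g=h+\gamma Lh$ and
\begin{equation}\label{eq:W}
\langle g,Rg\rangle=\gamma W,\qquad\text{where }W:=\langle g,Lh\rangle=\Dir(h)+\gamma\|Lh\|^2 .
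\end{equation}
The triangle inequality and $I-P\preceq2I$ give
\[
\langle g,(I-P)g\rangle^{1/2}\le\sqrt{\gamma\Dir(h)}+\sqrt2\,\gamma\|Lh\|\le\sqrt{3\gamma W},
\]
that is, $I-P\preceq3R$. The middle inequality of the theorem is $(I-P)^2\succeq0$.

It remains to prove the first inequality. We keep $g$, $h$, and $W$ as in \eqref{eq:W}. Section~\ref{sec:est} describes an estimator for $Lh$, and Section~\ref{sec:second} bounds its second moment in terms of $W$.

\subsection{Description of the Estimator}\label{sec:est}

Each accepting node compares $h(X)$ with the average of $h$ over all old colors with which it would also have accepted. That is, we put
\[
U=\sum_vU_v,\qquad U_v=\frac{\one[X_v,c_v\in\Lambda_v]}{\gamma z_v\,|\Lambda_v|}\sum_{b\in\Lambda_v}d_{v,b}(X),
\]
where $U_v=0$ if the indicator vanishes.

\begin{lemma}\label{lem:unbiased}
$\E[U\mid X']=0$ and $\E[U\mid X]=Lh(X)$.
\end{lemma}
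\begin{proof}
Condition on $c$, on $X_{V\setminus\{v\}}$, and on the event that $v$ accepts. Then $X_v$ is uniform in $\Lambda_v$, so $U_v$ has mean zero. Whichever of these colors $v$ has, it is in conflict with no neighbor, so the conditioning determines all decisions, and hence $X'$. If $v$ does not accept, then $U_v=0$. This proves the first claim. Averaging $U_v$ over $c_v$ alone gives
\[
\bar U_v=\frac1{qz_v}\sum_{b\in A_v(X)}\one[X_v,b\in\Lambda_v]\,d_{v,b}(X).
\]
The second claim follows from \eqref{eq:zv}, as the term $b=X_v$ vanishes.
\end{proof}

\subsection{Bounding the Second Moment}\label{sec:second}

We write $U=\bar U+F$, where $\bar U=\sum_v\bar U_v$, $F=\sum_vF_v$, and $F_v=U_v-\bar U_v$. The correlated rejections are contained in $\bar U$.

\begin{lemma}\label{lem:bochner}
$\E\bar U^2\le\frac1z\big(\|Lh\|^2+4(1+\Delta/q)\Dir(h)\big)$.
\end{lemma}
\begin{proof}
A \emph{move} is a pair $e=(v,\{a,b\})$ with $a\ne b$. It is \emph{legal} at $x$ if $x_v\in\{a,b\}\subseteq A_v(x)$. In that case, let $x^e$ be $x$ with $v$ switched to the other color of the pair, and otherwise let $x^e=x$. The map $x\mapsto x^e$ is an involution of $\Omega$, so the operator $\nabla_eh(x)=h(x)-h(x^e)$ is positive semidefinite. We have
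\[
Lh=\frac1q\sum_e\nabla_eh,\qquad\Dir(h)=\frac1{2q}\sum_e\|\nabla_eh\|^2,\qquad\bar U=\frac1q\sum_eZ_e\nabla_eh(X),
\]
where $Z_e=\frac1{z_v}\one[\text{no neighbor of $v$ proposes $a$ or $b$}]$. The $Z_e$ depend only on $c$, and $0\le\E Z_eZ_f\le1/z$. Hence
\[
\E\bar U^2\le\frac1{zq^2}\sum_{e,f}|\langle\nabla_eh,\nabla_fh\rangle| .
\]
Say that two moves \emph{clash} if they are at the same node, or if they are at adjacent nodes and share a color. Moves that do not clash do not affect each other's legality. Their operators thus commute, and $\langle\nabla_eh,\nabla_fh\rangle\ge0$. Two legal moves at adjacent nodes can share only their new color. So at any $x$, a legal move clashes with at most $q+\Delta$ legal moves, itself included. Applying $|st|\le(s^2+t^2)/2$ at each $x$, we get
\[
\sum_{e,f\text{ clash}}|\langle\nabla_eh,\nabla_fh\rangle|\le(q+\Delta)\sum_e\|\nabla_eh\|^2=2q(q+\Delta)\Dir(h).
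\]
The sum of all the inner products is $q^2\|Lh\|^2$. Taking absolute values increases it by at most twice the last bound.
\end{proof}

\begin{lemma}\label{lem:fluct}
$\E F^2\le\frac{2(1+6\beta)}{\gamma z}\Dir(h)$.
\end{lemma}
\begin{proof}
We fix $X$ and take expectations over $c$. By Jensen's inequality for the average over $\Lambda_v$, and then by averaging over $c_v$ and using \eqref{eq:zv},
\[
\E F_v^2\le\E U_v^2\le\frac1{(\gamma z_v)^2}\cdot\frac\gamma q\sum_{b\in A_v}z_v\,d_{v,b}^2=\frac{D_v}{\gamma z_v}.
\]
For $u\neq v$, let $U_v^u$ and $F_v^u$ be $U_v$ and $F_v$ evaluated with $c_u$ replaced by $\bot$. (This makes sense also for $\gamma=1$.) Both $F_v$ and $F_v^u$ have mean zero over $c_v$, and $F_u^v$ does not depend on $c_v$. The same holds with $u$ and $v$ exchanged. Therefore
\[
\E F_uF_v=\E(F_u-F_u^v)(F_v-F_v^u).
\]
This vanishes unless $u$ and $v$ are adjacent. Since $F_v-F_v^u$ is $U_v-U_v^u$ minus its average over $c_v$, it follows that
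\[
\sum_{u\ne v}\E F_uF_v\le\sum_v\sum_{u\in N(v)}\E(U_v-U_v^u)^2 .
\]

To bound one such term, fix all proposals except $c_u$ and $c_v$. Let $\Lambda'$ be the set $\Lambda_v$ for $c_u=\bot$. The difference $U_v-U_v^u$ vanishes unless $X_v,c_u,c_v\in\Lambda'$, so assume this. Let $m=|\Lambda'|$, and let $\bar d$ be the average of $d_{v,b}$ over $b\in\Lambda'$. There are two cases.
\begin{itemize}
\item If $c_u\in\{X_v,c_v\}$, then $U_v=0$ and $\gamma z_v|U_v-U_v^u|=|\bar d|$. There are at most $2m$ such pairs $(c_u,c_v)$.
\item If $c_u=b\notin\{X_v,c_v\}$, then $b$ drops out of the average, and $\gamma z_v|U_v-U_v^u|=|d_{v,b}-\bar d|/(m-1)$. For each $b$, there are $m-1$ choices of $c_v$.
\end{itemize}
The squares of these values sum to at most $2m\bar d^2+\sum_{b\in\Lambda'}(d_{v,b}-\bar d)^2\le2\sum_{b\in\Lambda'}d_{v,b}^2$. Each pair $(c_u,c_v)$ has probability $(\gamma/q)^2$. For available $b\neq X_v$, we have $\Pr[X_v,b\in\Lambda']=z_v/(1-2\gamma/q)\le3z_v$. Hence $\E(U_v-U_v^u)^2\le6D_v/(qz_v)$.

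Altogether, $\E[F^2\mid X]\le\frac{1+6\beta}{\gamma z}\sum_vD_v$. Averaging over $X$ proves the lemma.
\end{proof}

\paragraph{Wrap-Up}
By Lemmas~\ref{lem:bochner} and~\ref{lem:fluct},
\[
\E U^2\le\frac2{\gamma z}\Big(\gamma\|Lh\|^2+(6+16\beta)\Dir(h)\Big)\le\frac{32(1+\beta)}{\gamma z}\,W .
\]
By Lemma~\ref{lem:unbiased}, $W=\E[g(X)U]=\E[(g(X)-Pg(X'))U]$. Since $\E(g(X)-Pg(X'))^2=\langle g,(I-P^2)g\rangle$, the Cauchy--Schwarz inequality yields
\[
\langle g,(I-P^2)g\rangle\ge\frac{\gamma z\,W}{32(1+\beta)}=\frac z{32(1+\beta)}\langle g,Rg\rangle .
\]
This completes the proof of Theorem~\ref{thm:spec}.

\begin{proof}[Proof of Corollary~\ref{cor}]
The test function $\one[x_v=1]$ has variance $(q-1)/q^2$ and Dirichlet form at most $(q-1)/q^2$, so $\lambda_2\le1$. As $1-|t|\ge(1-t^2)/2$, Theorem~\ref{thm:spec} gives $\frac{\gamma z\lambda_2}{128(1+\beta)}\le\gap(P)\le\gamma\lambda_2$, with upper bound $\gamma z\lambda_2$ on regular graphs. Also, $e^{-4\beta}\le z\le e^{-2\beta}$. This proves (ii), and together with the Courant--Fischer theorem it proves (i). For (iii), note that
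\[
\Dir(h)=\sum_v\E\Big[\frac{|A_v|}q\Var(h\mid X_{V\setminus\{v\}})\Big]\qquad\text{and}\qquad\frac{|A_v|}q\ge\frac2{\Delta+2},
\]
so $\lambda_2\ge\Delta^{-O(1)}$ by Theorem~\ref{thm:Miz}.
\end{proof}

\section{Mixing Time of the Local Glauber Dynamics}

We derive Theorem~\ref{thm:mix} from the following statement.

\begin{theorem}\label{thm:entropy}
For all $\kappa,K>0$ there is a $\delta>0$ such that the following holds. Suppose that $q\ge4$, that $q-\Delta\ge\max\{2,\kappa q\}$, and that $\mu^\sigma$ has Poincar\'e constant at most $K$ for every pinning $\sigma$. Then, for every $0<\gamma\le1$ and every distribution $\nu$ on $\Omega$,
\[
\KL(\nu P\|\mu)\le(1-\delta\gamma)\KL(\nu\|\mu).
\]
\end{theorem}

We work under these assumptions, fix $\nu$, and put $\loss=\KL(\nu\|\mu)-\KL(\nu P\|\mu)$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\kappa$ and $K$. Section~\ref{sec:terms} bounds the relative entropy at a node by three terms. Section~\ref{sec:prop} controls one of them by properties of $\mu$ alone, and Section~\ref{sec:loss} charges the other two to the loss.

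\paragraph{Marginals}
Given the colors of all other nodes, a node has any fixed color with probability at most $1/(q-\Delta)$ under $\mu$. Let $\sigma$ be a pinning, and let $b$ be permitted at $v$. Exposing the free neighbors of $v$ one at a time gives
\begin{equation}\label{eq:marg}
\mu^\sigma(b\in A_v)\ge\Big(1-\frac1{q-\Delta}\Big)^{\Delta}\ge4^{-1/\kappa},\qquad\text{and so}\qquad\frac{4^{-1/\kappa}}q\le\mu_v^\sigma(b)\le\frac1{\kappa q}\quad\text{if $v$ is free.}
\end{equation}

\paragraph{Random Pinnings}
Let $\tau$ be a pinning, and let $\pi$ be a distribution on the colorings in $\Omega$ that agree with $\tau$. Draw $X\sim\pi$, put each free node of $\tau$ into a set $S$ independently with probability $s$, and let $\sigma=X_{V\setminus S}$. We write $\E_s$ for the expectation in this experiment. For any function $\Phi$ of pinnings, differentiating the product measure gives
\begin{equation}\label{eq:russo}
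s\,\frac d{ds}\E_s\Phi(\sigma)=\E_s\sum_{v\in S}\big(\Phi(\sigma)-\Phi(\sigma+(v,X_v))\big).
\end{equation}
The function $H_\pi(s)=\E_s\KL(\pi^\sigma\|\mu^\sigma)$ has $H_\pi(0)=0$ and $H_\pi(1)=\KL(\pi\|\mu^\tau)$. By \eqref{eq:russo} and the chain rule,
\begin{equation}\label{eq:H}
sH_\pi'(s)=\E_s\sum_{v\in S}\KL(\pi_v^\sigma\|\mu_v^\sigma)\ \ge0 .
\end{equation}

\subsection{Description of the Local Terms}\label{sec:terms}

Let $\sigma$ be a pinning that has positive probability under $\nu$, and let $v$ be free.

\paragraph{Light and Heavy Colors}
Put $\rho_v(a)=\nu_v^\sigma(a)/\mu_v^\sigma(a)$ for permitted $a$, and $\rho_v(a)=1$ otherwise. Let $B\ge2$ be a sufficiently large constant. Put $\psi_v(a)=\log\rho_v(a)$ if $\rho_v(a)>B$, and $\psi_v(a)=0$ otherwise. Define
\[
\light_v(\sigma)=\sum_a\mu_v^\sigma(a)\big(\sqrt{\rho_v(a)}-1\big)^2,\qquad\heavy_v(\sigma)=\sum_a\nu_v^\sigma(a)\psi_v(a).
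\]
The function $t\log t-t+1$ is at most a constant times $(\sqrt t-1)^2$ for $t\le B$, and at most $t\log t$ for $t>B$. Hence
\begin{equation}\label{eq:split}
\KL(\nu_v^\sigma\|\mu_v^\sigma)\lesssim\light_v(\sigma)+\heavy_v(\sigma).
\end{equation}
The size of $B$ matters only in the following consequence of \eqref{eq:marg}:
\begin{equation}\label{eq:heavy}
\frac1q\sum_a\big(e^{\psi_v(a)}-1\big)\le4^{1/\kappa}\sum_{a:\rho_v(a)>B}\nu_v^\sigma(a)\le\frac{4^{1/\kappa}}{\log B}\,\heavy_v(\sigma).
\end{equation}

\paragraph{Imbalance and Availability}
Let $\varphi_{v,b}(x)=\one[b\in A_v(x)]\cdot|A_v(x)|/q$ and $J_{ab}=\nu^\sigma(\one[X_v=a]\,\varphi_{v,b})$. One can think of $J_{ab}$ as the flow from color $a$ to color $b$ at $v$. Define
\[
\imb_v(\sigma)=\frac1q\sum_{a,b}\big(\sqrt{J_{ab}}-\sqrt{J_{ba}}\big)^2,\qquad
\err_v(\sigma)=\frac1q\sum_b\big(\nu^\sigma(\varphi_{v,b})-\mu^\sigma(\varphi_{v,b})\big)^2 .
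\]
We use the second definition for pinned $v$ as well. If the flows are balanced and colors are available as often as they should be, then the marginal is correct:

\begin{lemma}\label{lem:local}
$\light_v(\sigma)\lesssim\imb_v(\sigma)+\E_{a\sim\nu_v^\sigma}\,\err_v(\sigma+(v,a))$.
\end{lemma}
\begin{proof}
Let $a,b$ range over the permitted colors. The flow under $\mu^\sigma$ is
\[
M_{ab}:=\mu^\sigma(\one[X_v=a]\,\varphi_{v,b})=\tfrac1q\,\mu^\sigma(a,b\in A_v),
\]
which is symmetric. By \eqref{eq:marg} and $|A_v|\ge\kappa q$, we have $m_{ab}:=\mu^{\sigma+(v,a)}(\varphi_{v,b})\gtrsim1$, and so $M_{ab}=\mu_v^\sigma(a)m_{ab}\gtrsim1/q$. With $j_{ab}=\nu^{\sigma+(v,a)}(\varphi_{v,b})$,
\[
\big(\sqrt{J_{ab}}-\sqrt{\rho_v(a)M_{ab}}\big)^2=\nu_v^\sigma(a)\big(\sqrt{j_{ab}}-\sqrt{m_{ab}}\big)^2\lesssim\nu_v^\sigma(a)(j_{ab}-m_{ab})^2,
\]
where all terms are zero if $\nu_v^\sigma(a)=0$. We go from $\sqrt{\rho_v(a)M_{ab}}$ to $\sqrt{\rho_v(b)M_{ba}}$ via $\sqrt{J_{ab}}$ and $\sqrt{J_{ba}}$, and sum over $a,b$. This gives
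\[
\frac1q\sum_{a,b}M_{ab}\big(\sqrt{\rho_v(a)}-\sqrt{\rho_v(b)}\big)^2\lesssim\imb_v(\sigma)+\E_{a\sim\nu_v^\sigma}\,\err_v(\sigma+(v,a)).
\]
Since $M_{ab}/q\gtrsim\mu_v^\sigma(a)\mu_v^\sigma(b)$, the left side is at least a constant times $1-t^2$, where $t=\mu_v^\sigma(\sqrt{\rho_v})\in[0,1]$. Finally, $\light_v(\sigma)=2(1-t)\le2(1-t^2)$.
\end{proof}

\subsection{Properties of the Uniform Distribution}\label{sec:prop}

This is the only part of the proof that uses the Poincar\'e constant. Call a family of functions $\ell_u:[q]\to[0,\infty)$, $u\in V$, a \emph{modulus} of $g:\Omega\to\mathbb R$ if
\[
|g(x)-g(x^{u\to b})|\le\ell_u(x_u)+\ell_u(b)\qquad\text{for all $x\in\Omega$, $u\in V$, and $b\in A_u(x)$.}
\]
Put $\|\ell_u\|^2=\frac1q\sum_b\ell_u(b)^2$ and $\|\ell\|^2=\sum_u\|\ell_u\|^2$. Under $\mu$, we have $\Var(g\mid X_{V\setminus\{u\}})\le\frac2\kappa\|\ell_u\|^2$. So for every pinning $\sigma$,
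\begin{equation}\label{eq:var}
\Var_{\mu^\sigma}g\lesssim\sum_{u\text{ free}}\|\ell_u\|^2 .
\end{equation}
We first upgrade this to a bound on exponential moments.

\begin{lemma}\label{lem:conc}
If $g$ has a modulus $\ell\le1$, then $\log\mu^\tau(e^g)\le\mu^\tau(g)+O(\|\ell\|^2)$ for every pinning $\tau$.
\end{lemma}
\begin{proof}
Let $\pi$ be the distribution proportional to $e^g\mu^\tau$, and consider the random pinning $\sigma$ for $\pi$ and $\tau$. For $u\in S$, let $r_u=\pi_u^\sigma/\mu_u^\sigma-1$ on permitted colors, and $r_u=0$ on the others. Recoloring a node changes $g$ by at most $2$, so $\pi_u^\sigma\le e^2/(\kappa q)$. By \eqref{eq:marg}, $r_u$ is thus bounded by a constant, and
\[
\|r_u\|^2\lesssim\mu_u^\sigma(r_u^2)\lesssim\KL(\pi_u^\sigma\|\mu_u^\sigma).
\]
Apply \eqref{eq:russo} to $\Phi(\sigma)=\mu^\sigma(g)$. Given $\sigma$, the mean of $\Phi(\sigma+(u,X_u))-\Phi(\sigma)$ is $\Cov_{\mu^\sigma}(g,r_u(x_u))$. The function $\sum_{u\in S}r_u(x_u)$ has modulus $(|r_u|)_u$. So Cauchy--Schwarz, \eqref{eq:var}, and \eqref{eq:H} give
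\[
-s\frac d{ds}\E_s\Phi(\sigma)=\E_s\Cov_{\mu^\sigma}\Big(g,\sum_{u\in S}r_u(x_u)\Big)\lesssim\sqrt{s\|\ell\|^2}\cdot\sqrt{sH_\pi'(s)} .
\]
Dividing by $s$ and integrating over $[0,1]$, we get
\[
m:=\pi(g)-\mu^\tau(g)\lesssim\|\ell\|\sqrt{\KL(\pi\|\mu^\tau)} .
\]
Now $\log\mu^\tau(e^g)-\mu^\tau(g)=m-\KL(\pi\|\mu^\tau)$, and this is nonnegative by Jensen's inequality. So $\KL(\pi\|\mu^\tau)\le m$, which gives $m\lesssim\|\ell\|^2$ and the lemma.
\end{proof}

Part (a) of the next lemma is entropic independence \cite{AJK22}. It is known to follow from assumptions of this kind (see \cite{CE22} and \cite[Section 8]{BCF26}), and we include a short proof. Part (b) is its counterpart for the availability of colors.

\begin{lemma}\label{lem:EI}
For every pinning $\sigma$ that has positive probability under $\nu$,
\[
\text{\rm(a)}\quad\sum_{v\text{ free}}\KL(\nu_v^\sigma\|\mu_v^\sigma)\lesssim\KL(\nu^\sigma\|\mu^\sigma),\qquad\qquad
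\text{\rm(b)}\quad\sum_{v\in V}\err_v(\sigma)\lesssim\KL(\nu^\sigma\|\mu^\sigma).
\]
\end{lemma}
\begin{proof}
Suppose that $g$ has a modulus $\ell\le2$ with $\|\ell\|^2\lesssim Q:=\nu^\sigma(g)-\mu^\sigma(g)$. For $0<t\le1/2$, applying \eqref{eq:DV} and Lemma~\ref{lem:conc} to $tg$ gives $\KL(\nu^\sigma\|\mu^\sigma)\ge tQ-O(t^2Q)$. With a small constant $t$, we obtain
\begin{equation}\label{eq:Q}
Q\lesssim\KL(\nu^\sigma\|\mu^\sigma).
\end{equation}

(a) All sums are over free nodes. Take $g=\sum_vg_v(x_v)$ with $g_v=\min\{\rho_v-1,1\}$, and $\ell_v=|g_v|$. Then $Q=\sum_v\mu_v^\sigma((\rho_v-1)g_v)$. Pointwise, $(\rho_v-1)g_v$ is at least $g_v^2$ and at least $(\sqrt{\rho_v}-1)^2$. The first bound and \eqref{eq:marg} give $\|\ell\|^2\lesssim Q$. The second bound and \eqref{eq:Q} then give $\sum_v\light_v(\sigma)\lesssim\KL(\nu^\sigma\|\mu^\sigma)$.

Next take $g=\sum_v\psi_v(x_v)$, so that $\nu^\sigma(g)=\sum_v\heavy_v(\sigma)$. Exposing the nodes one at a time and using \eqref{eq:marg} and \eqref{eq:heavy}, we get
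\[
\log\mu^\sigma(e^g)\le\sum_v\frac1{\kappa q}\sum_a\big(e^{\psi_v(a)}-1\big)\le\frac12\sum_v\heavy_v(\sigma)
\]
for large $B$. By \eqref{eq:DV}, $\sum_v\heavy_v(\sigma)\le2\KL(\nu^\sigma\|\mu^\sigma)$. Now (a) follows from \eqref{eq:split}.

(b) Let $\eta_{v,b}=\nu^\sigma(\varphi_{v,b})-\mu^\sigma(\varphi_{v,b})\in[-1,1]$ and $g=\frac1q\sum_{v,b}\eta_{v,b}\varphi_{v,b}$, so that $Q=\sum_v\err_v(\sigma)$. Recoloring $u$ from $a$ to $a'$ changes $\varphi_{v,b}$ only for $v\in N(u)$. The change is at most $1$ if $b\in\{a,a'\}$, and at most $1/q$ otherwise. Since $\frac1q\sum_b|\eta_{v,b}|\le\sqrt{\err_v(\sigma)}$, a modulus of $g$ is
\[
\ell_u(a)=\frac1q\sum_{v\in N(u)}\Big(|\eta_{v,a}|+\sqrt{\err_v(\sigma)}\Big)\le2 .
\]
By Cauchy--Schwarz, $\|\ell\|^2\le\frac{4\Delta}{q^2}\sum_u\sum_{v\in N(u)}\err_v(\sigma)\le4Q$. So \eqref{eq:Q} applies.
\end{proof}

\subsection{Bounding the Entropy Loss of One Round}\label{sec:loss}

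Let $\xi=\kappa/(3\cdot4^4)$. Since $q\ge4$ and $\Delta\le q$, we have $(1-3/q)^\Delta\ge4^{-4}$. At least $\kappa q$ colors are available at each node. So for every $X\in[q]^V$, proper or not,
\begin{equation}\label{eq:accept}
\Pr[v\text{ accepts}\mid X]\ge3\xi\gamma .
\end{equation}

\begin{lemma}\label{lem:loss}
Fix an order of $V$, let $X\sim\nu$, and let $\sigma_v$ be the restriction of $X$ to the nodes before $v$. Then
\[
\sum_v\E\big[\imb_v(\sigma_v)+\heavy_v(\sigma_v)\big]\lesssim\frac{\loss}\gamma .
\]
\end{lemma}
\begin{proof}
Call $Y$ a \emph{transcript} if it is a function of $X$ and of randomness independent of $X$, and if it determines $X'$. Write $\Pr_\nu$ and $\Pr_\mu$ for the experiments with $X\sim\nu$ and $X\sim\mu$, and let
\[
k_v=\KL\big(\Pr\nolimits_\nu[X_v\in\cdot\mid Y,\sigma_v]\ \big\|\ \Pr\nolimits_\mu[X_v\in\cdot\mid Y,\sigma_v]\big).
\]
The relative entropy between the two laws of $(X,Y)$ is $\KL(\nu\|\mu)$. That between the two laws of $Y$ is at least $\KL(\nu P\|\mu)$. So the chain rule gives
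\begin{equation}\label{eq:transcript}
\sum_v\E_\nu k_v\le\loss .
\end{equation}
We use one transcript for each of the two terms.

\paragraph{Imbalance}
Give each node an additional independent uniform color $w_v\in[q]$. Call $v$ \emph{clear} if it is marked and $\{X_v,c_v,w_v\}$ is disjoint from $\{X_u,c_u,w_u\}$ for all $u\in N(v)$. Let $Y$ record $c$, the set of clear nodes, the unordered pair $\{X_v,w_v\}$ at each clear node, and the ordered pair $(X_v,w_v)$ at every other node. Clear nodes accept and are in conflict with no neighbor, so $Y$ determines $X'$.

Every way of ordering the pairs at the clear nodes gives a proper coloring and the same $Y$, and under $\Pr_\mu$ all of them are equally likely. So if $v$ is clear with pair $\{a,b\}$, $a\neq b$, then $\Pr_\mu[X_v\in\cdot\mid Y,\sigma_v]$ is uniform on $\{a,b\}$. The relative entropy of $(t,1-t)$ with respect to $(\frac12,\frac12)$ is at least $\frac12(\sqrt t-\sqrt{1-t})^2$. Writing $p(y,\sigma,a)=\Pr_\nu[Y=y,\sigma_v=\sigma,X_v=a]$, we obtain
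\[
\E_\nu k_v\ge\frac12\sum_\sigma\sum_{a<b}\sum_{i\in[q]}\ \sum_y\Big(\sqrt{p(y,\sigma,a)}-\sqrt{p(y,\sigma,b)}\Big)^2,
\]
where $y$ ranges over the transcripts in which $v$ is clear with pair $\{a,b\}$ and $c_v=i$. For the same range of $y$,
\[
\sum_yp(y,\sigma,a)=\omega\cdot\nu(\sigma)\,\nu^\sigma(X_v=a\text{ and }b,i\in A_v),\qquad
\omega=\frac\gamma{q^2}\Big(\Big(1-\frac{\gamma j}q\Big)\Big(1-\frac jq\Big)\Big)^{\deg(v)},
\]
where $j=|\{a,b,i\}|\le3$. The same identity holds with $a$ and $b$ exchanged, with the same $\omega$, and $\omega\ge4^{-8}\gamma/q^2$.

The function $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is convex and homogeneous, hence subadditive. We use this to move the sum over $y$ under the square roots, then bound $\omega$ from below, and then move the sum over $i$ under the square roots as well. Since $\sum_i\nu^\sigma(X_v=a\text{ and }b,i\in A_v)=qJ_{ab}$, the result is $\E_\nu k_v\gtrsim\gamma\,\E\,\imb_v(\sigma_v)$.

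\paragraph{Heavy Colors}
Now \emph{select} each node independently with probability $\xi/2$, and call it \emph{hidden} if it is selected and accepts. Let $Y$ record $c$, the selected nodes, the hidden nodes, and the colors $X_u$ of all nodes that are not hidden. Again $Y$ determines $X'$.

Call $v$ \emph{good} if it is hidden and $|\Lambda_v(x,c)|\ge\xi q$ for every $x\in\Omega$ consistent with $Y$. This event is determined by $Y$. As in Lemma~\ref{lem:unbiased}, under $\Pr_\mu$ the color of a hidden node $v$ is uniform in $\Lambda_v$, given $Y$ and all other colors. So for good $v$, we have $\Pr_\mu[X_v=a\mid Y,\sigma_v]\le1/(\xi q)$ for all $a$.

A hidden node $v$ is good if $|\Lambda_v(X,c)|\ge2\xi q$ and at most $\xi q$ of its neighbors are selected. Since $\Lambda_v$ does not depend on $c_v$, the probability that $v$ accepts while $|\Lambda_v|<2\xi q$ is at most $2\xi\gamma$. By \eqref{eq:accept}, and by Markov's inequality for the number of selected neighbors,
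\[
\xi\gamma\cdot\frac\xi2\cdot\frac12\ \le\ \Pr[v\text{ is good}\mid X]\ \le\ \gamma .
\]
On the event that $v$ is good, we apply \eqref{eq:DV} to $k_v$, with the function $\psi_v\ge0$ that belongs to $\sigma_v$. Together with \eqref{eq:heavy}, this gives
\[
\E_\nu k_v\ge\E_\nu\Big[\one[v\text{ is good}]\Big(\psi_v(X_v)-\frac1{\xi q}\sum_a\big(e^{\psi_v(a)}-1\big)\Big)\Big]
\ge\gamma\Big(\frac{\xi^2}4-\frac{4^{1/\kappa}}{\xi\log B}\Big)\E\,\heavy_v(\sigma_v).
\]
For large $B$, the factor in parentheses is at least $\xi^2/8$. The lemma follows by applying \eqref{eq:transcript} to both transcripts.
\end{proof}

\paragraph{Wrap-Up}
We now combine the three lemmas on the local terms.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Consider the random pinnings for $\pi=\nu$ and the empty pinning $\tau$, and write $H=H_\nu$. By \eqref{eq:H}, \eqref{eq:split}, and Lemma~\ref{lem:local},
\begin{equation}\label{eq:main}
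H'(s)\lesssim\frac1s\,\E_s\sum_{v\in S}\big(\imb_v(\sigma)+\heavy_v(\sigma)\big)+\frac1s\,\E_s\sum_{v\in S}\err_v(\sigma+(v,X_v)).
\end{equation}
Give the nodes independent uniform labels in $[0,1]$, and order them by decreasing label. If $v$ has label $s$, then $\sigma_v$ is distributed as $\sigma$ under $\E_s$, conditioned on $v\in S$. So the integral over $[0,1]$ of the first term of \eqref{eq:main} is the left side of Lemma~\ref{lem:loss}, averaged over the order. It is therefore $O(\loss/\gamma)$.

The pinning $\sigma+(v,X_v)$ given $v\in S$ has the same distribution as $\sigma$ given $v\notin S$. So the second term of \eqref{eq:main} equals $\frac1{1-s}\E_s\sum_{v\notin S}\err_v(\sigma)$. By Lemma~\ref{lem:EI}(b), this is $O(H(s))$ for $s\le1/2$. As $H$ is nondecreasing, integrating \eqref{eq:main} gives a constant $C\ge1$ with
\[
H(\theta)\le C\,\frac{\loss}\gamma+C\theta H(\theta)\qquad\text{for all }\theta\le\tfrac12 .
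\]
We choose $\theta=1/(2C)$ and get $H(\theta)\le2C\,\loss/\gamma$.

Finally, \eqref{eq:H} and Lemma~\ref{lem:EI}(a) give $sH'(s)\le C'H(s)$ for a constant $C'$, so $s^{-C'}H(s)$ is nonincreasing. Hence $\KL(\nu\|\mu)=H(1)\le\theta^{-C'}H(\theta)\lesssim\loss/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
We check the assumptions of Theorem~\ref{thm:entropy} with $\kappa=1-1/\alpha$. Under a pinning, the free nodes form a list coloring instance in which every list size exceeds the degree by at least $q-\Delta\ge\max\{\kappa q,(\alpha-1)\Delta\}$. For large $\Delta_0$, Theorem~\ref{thm:BCF} with $r=1/\kappa$ thus provides $K$.

If $\alpha>2$ and $\Delta\ge2$, then $q\ge5$ and $q-\Delta\ge3$, and we can use the classical coupling \cite{Jer95} instead. Changing one node changes the conditional distribution of each neighbor by at most $1/(q-\Delta)$ in total variation. By path coupling, the heat-bath dynamics on $m$ free nodes contracts the Hamming distance by a factor $1-\frac1m(1-\frac{\Delta}{q-\Delta})$. A contraction factor bounds all nontrivial eigenvalues \cite[Theorem 13.1]{LP17}, so $K=(\alpha-1)/(\alpha-2)$ works.

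Now start from any $X\in[q]^V$. When a node accepts, all its edges become properly colored, and a properly colored edge stays so. By \eqref{eq:accept}, the coloring is thus proper after $O(\gamma^{-1}\log(n/\eps))$ rounds, except with probability $\eps/2$. Every distribution on $\Omega$ has relative entropy at most $n\log q\le n^2$ with respect to $\mu$. By Theorem~\ref{thm:entropy} and Pinsker's inequality, another $O(\gamma^{-1}\log(n/\eps))$ rounds bring it within total variation distance $\eps/2$ of $\mu$.
\end{proof}

\end{document}
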